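# Instance-optimal Regret Bounds for Reinforcement Learning in Finite Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study undiscounted reinforcement learning in a Markov decision process (MDP) with $S$ states, $A$ actions, finite diameter $D$, unknown transitions and unknown Bernoulli rewards. The best possible coefficient $K$ of $\log T$ in the expected regret was determined recently, but only asymptotically. For every $\varepsilon\in(0,\frac1{10}]$ we give an algorithm whose expected regret is at most $K(\log T+8(\log T)^{1/2+\varepsilon})+C$ at all times $T$, provided that the optimal average reward $\rho^*$ is below 1. For fixed $\varepsilon$, the term $C$ is *polynomial* in $D$, $S$, $A$, $1/g$, $1/(1-\rho^*)$ and $\log(1/p)$. Here $g$ is the gap between the best and the second best average reward, and $p$ is the smallest positive transition probability of an optimal state-action pair. The algorithm knows only $S$ and $A$, and its worst case regret is $\mathrm{poly}(D,S,A)\,T^{1/2+o(1)}$. It is not computationally efficient.

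We also prove three lower bounds. With a polynomial $C$, a term of order $\sqrt{\log T}$ is unavoidable. The term $C$ must depend on $g$ and $p$. Finally, a learner that does not know $T$ cannot combine our bound with worst case regret $\mathrm{poly}(D,S,A,\log T)\sqrt T$.

## 1 Introduction

Let $M$ be an MDP with $S\ge2$ states and $A\ge 2$ actions. Playing the state-action pair $z=(s,a)$ gives a Bernoulli reward with mean $r(z)$ and, independently, a next state with distribution $P_z$. We write $M_z=(r(z),P_z)$. The learner knows only the sets of states and actions, and is never reset. Throughout, $M$ has finite *diameter* $D$: any state can be reached from any other in expected time at most $D$. If $\rho^*$ is the optimal average reward, the *expected regret* is

$$\mathrm{Reg}(M,T):=T\rho^*-\mathbb E\sum_{u=1}^T r_u .$$

All our statements hold for any initial state.

Auer, Jaksch and Ortner [1, 13] showed that a finite diameter suffices for logarithmic regret, with a coefficient that is polynomial but not optimal. They contrasted this with the bounds of Burnetas and Katehakis [5], which have the optimal coefficient but require ergodicity and contain an additive term proportional to $A^S$. We show that the optimal coefficient can be had without ergodicity and with a polynomial additive term. The gap $g$ used in [1] is what makes this possible.

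We need some notation. A *model* is any MDP with the same states and actions, of possibly infinite diameter. For a vector $x$ indexed by pairs, let $|x|:=\sum_z|x(z)|$. A *flow* of a model is a vector $\mu\ge0$ with $\sum_a\mu(s,a)=\sum_z\mu(z)P_z(s)$ for all $s$. A *basic flow* is the stationary distribution of a recurrent class of a deterministic stationary policy. Every flow is a nonnegative combination of basic flows [18]. The support of a flow therefore splits into closed, strongly connected *components*. For a model $M'$, let $\rho^*(M')$ be the largest average reward of a basic flow.

Let $\mathcal Z^*$ be the union of the supports of the optimal basic flows of $M$, and let $\mathcal Y$ be the set of all other pairs. We write $|x|_{\mathcal Y}:=\sum_{z\in\mathcal Y}|x(z)|$. Let $p$ be the smallest positive $P_z(s)$ with $z\in\mathcal Z^*$. The *gap* $g$ is $\rho^*$ minus the largest average reward of a suboptimal basic flow, and $g:=1$ if there is none. It is at least as large as the gap in [1]. Put

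$$\gamma:=\min\{g,\,1-\rho^*\},\qquad \Theta=\Theta(M):=DSA\log(2/p)/\gamma .$$

Let $\mathrm{KL}(M_z\|M'_z)$ be the sum of the Kullback-Leibler divergences of the reward and of the transition distributions. A model $M'$ is *confusing* if it agrees with $M$ on $\mathcal Z^*$, all these divergences are finite, and $\rho^*(M')>\rho^*$. Define

$$I(\mu):=\inf_{M'\text{ confusing}}\sum_{z\in\mathcal Y}\mu(z)\,\mathrm{KL}(M_z\|M'_z),$$

$$K=K(M):=\inf\{\langle\mu,\rho^*-r\rangle:\ \mu\text{ a flow of }M,\ I(\mu)\ge1\}.$$

An algorithm is *consistent* if its regret is $T^{o(1)}$ in every MDP of finite diameter. Boone and Maillard [3] proved that every consistent algorithm satisfies

$$\liminf_{T\to\infty}\ \mathrm{Reg}(M,T)/\log T\ \ge\ K(M).\tag{1}$$

Appendix C gives the argument in our notation.

### 1.1 Results

Our algorithm ETT ("explore, test, tour") is described in Section 2. It has one parameter $\varepsilon\in(0,\frac1{10}]$ and does not know $T$. The letter $c$ denotes absolute constants, which may change from line to line.

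**Theorem 1.** *If $\rho^*<1$, then for all $T\ge2$ the regret of ETT satisfies*

$$\mathrm{Reg}(M,T)\le K(M)\left(\log T+8(\log T)^{1/2+\varepsilon}\right)+(\Theta/\varepsilon)^{c/\varepsilon}.$$

**Theorem 2.** *For every $M$ of finite diameter and all $T\ge2$, the regret of ETT satisfies*

$$\mathrm{Reg}(M,T)\le (DSA)^c\,\sqrt T\,\exp\left(c(\log T)^{1/2+\varepsilon}\right).$$

The first lower bound shows that the exponent $\frac12$ in Theorem 1 cannot be decreased. ETT satisfies its hypothesis, because $K\le\Theta^c$ (Lemma 7).

**Theorem 3.** *There are an MDP $M$ and a constant $a>0$ with the following property. Suppose that for some $C$ an algorithm satisfies $\mathrm{Reg}(M',T)\le(\Theta(M')\log T)^C$ for all $T\ge3$ and all models $M'$ with $\Theta(M')<\infty$. Then for all sufficiently large $T$,*

$$\mathrm{Reg}(M,T)\ge K(M)\log T+a\sqrt{\log T}.$$

Next, $K$ does not control the regret in finite time: the additive term has to grow like $\log(1/p)/g$.

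**Theorem 4.** *For $0<p\le u\le\frac14$ there is an MDP $M_{u,p}$ with $S=A=2$, $D=1$, $\rho^*=\frac12$, $g=\frac u{1+u}$, parameter $p$, and $K\le\frac32$, such that the following holds. For every consistent algorithm, every $u$, all sufficiently large $T$, and $p=T^{-3}$,*

$$\mathrm{Reg}(M_{u,p},T)\ge\frac{\log(1/p)}{40u}.$$

The last result concerns the extra factor in Theorem 2.

**Theorem 5.** *For every $D\ge2$ there is an MDP $M_D$ with $S=A=2$, diameter $D$, $g=\rho^*=\frac12$, $p=1$ and $K\le\frac32$, such that the following holds. Let $\varphi\ge1$. If an algorithm has $\mathrm{Reg}(M',t)\le\varphi\sqrt t$ for all $t\le T$ and all models $M'$ of diameter $D$, then*

$$\mathrm{Reg}(M_D,T)\ge\frac D4\left\lfloor\frac{\log T}{2\log\lceil160\varphi\rceil}\right\rfloor .$$

Take $\log T$ to be a large power of $D$. Then Theorem 1 gives regret $O(\log T)$ in $M_D$, whereas $\varphi=\mathrm{poly}(D,\log T)$ forces regret $\Omega(\frac D{\log D}\log T)$. So the exponential in Theorem 2 cannot be replaced by a power of $\log T$ while Theorem 1 is kept.

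### 1.2 Relation to Previous Work

Optimal coefficients go back to Lai and Robbins [14] for bandits. For MDPs they were obtained under ergodicity or similar recurrence assumptions [5, 11, 15, 17]. These assumptions remove the cost of travelling to informative states.

The closest work is that of Boone [2], who attains $K(M)\log T+o(\log T)$ in communicating MDPs. That result is asymptotic and gives no polynomial bound on the remainder. We take from [2, 3] the idea that all optimal components must be sampled heavily, which is called co-exploration there. To our knowledge, Theorem 1 is the first bound with coefficient $K(M)$ and polynomial remainder for unknown communicating MDPs, and Theorems 1 and 3 are the first to determine the exponent of the second order term.

The expected regret of UCRL2 is $O(D^2S^2A\log(T)/g)$ plus a term that depends on the mixing times of all policies [13]. We use UCRL2 as a subroutine. We also use the observation of [1] that adding actions to $M$ keeps the span of the optimal bias below $D$. Later algorithms [4, 20] reach the minimax rate $\tilde O(\sqrt{DSAT})$ for large $T$. Theorem 2 does not compete with them.

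The general plan of estimating a model and then verifying it by an optimally designed experiment is due to Chernoff [6]. It is used for episodic problems in [7] and, with finite time bounds, in [19]. Those problems have resets, and the optimal decision is assumed to be unique.

Theorems 3 and 5 separate MDPs from Bernoulli bandits. There, no positive term of order $\sqrt{\log T}$ is needed [12], and one algorithm can be both asymptotically and minimax optimal without knowing $T$ [10]. The mechanism behind Theorem 3, a tie between two likelihood ratios, is known from sequential testing [9]. The proof of Theorem 5 resembles lower bounds for batched bandits [16].

## 2 The ETT Algorithm

ETT (Figure 1) runs in *periods* $L=2,4,8,\dots$, during which the logarithm of time grows from about $L$ to about $2L$. In each period it estimates a flow that attains $K$. In each *epoch* of the period it first explores a little more along this flow. It then tests whether its estimate of $\mathcal Z^*$ may be played for a long time. If the test fails, it falls back on UCRL2. The parameters of period $L$ are

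$$H=\lceil L^{\varepsilon}\rceil,\quad R=L^{\varepsilon/4},\quad m=\lceil L^{1/2-\varepsilon}\rceil,\quad b=L/m,\quad \bar b=(1+L^{-1/2+\varepsilon})\,b,\quad \Lambda=\lceil e^{2b}\rceil .$$

**Estimates.** Let $N(z)$ be the number of all plays of $z$ so far, and $N^+(z):=\max\{1,N(z)\}$. Let $\hat M=(\hat r,\hat P)$ be the empirical model, chosen arbitrarily where $N(z)=0$. For a function $h$ on the states, $\mathrm{sp}(h):=\max h-\min h$ is its span, and for $z=(s,a)$ we put

$$B_Mh(z):=r(z)+P_zh-h(s).$$

The estimate $\hat{\mathcal Z}$ is a largest set which is the support of a flow of $\hat M$ and on which

$$B_{\hat M}h\ge\rho^*(\hat M)-L^{-1/4}\quad\text{for some $h$ with }\mathrm{sp}(h)\le H.\tag{2}$$

Let $\hat{\mathcal Y}$ be its complement. With $0\cdot\infty=0$, let $\hat I(\mu)$ be the infimum of $\sum_{z\in\hat{\mathcal Y}}\mu(z)\mathrm{KL}(\hat M_z\|M'_z)$ over all $M'$ that agree with $\hat M$ on $\hat{\mathcal Z}$ and have $\rho^*(M')\ge\rho^*(\hat M)+e^{-L/10}$. Finally, let

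$$\Psi(M'):=\sum_z\Big[N(z)\mathrm{KL}(\hat M_z\|M'_z)-S\log(N(z)+1)\Big]_+,$$

$$\omega(z):=\sqrt{\frac{3L+SA+S\log(N(z)+1)}{N^+(z)}}.$$

**Moves.** To *move* to a state, run a fresh copy of UCRL2 [13] with confidence parameter $e^{-R^2}$, giving it reward 1 in that state and 0 elsewhere. Stop on arrival. After $H$ steps without arrival the move *fails*, and the calling procedure is abandoned.

**Batches.** A *batch* is given integer quotas $q(z)$. While quota is left, do the following. If an action in the current state has quota left, play it and decrease its quota by one. Otherwise move to a state with quota left. Steps made during moves use no quota.

**Attempts.** An *attempt with value $U$* uses the length $t$ and the tolerance $\tau$ of the current epoch. It recomputes $\hat{\mathcal Z}$ and tests whether $\hat{\mathcal Z}\neq\emptyset$ and some $h$ with $\mathrm{sp}(h)\le H$ satisfies

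$$B_{\hat M}h(z)\ge U-\tau-(H+1)\,\omega(z)\quad\text{for all }z\in\hat{\mathcal Z}.\tag{3}$$

If so, it fixes the caps $\mathrm{cap}(z):=\min\{t,\ N^+(z)^2,\ \Lambda N^+(z)\}$ and starts a *tour*. For each component of $\hat{\mathcal Z}$, the tour moves to one of its states and then plays a *leg*: $t$ steps with actions drawn uniformly from those that $\hat{\mathcal Z}$ allows in the current state. The tour is interrupted if

- a move fails,
- a leg makes a transition that had probability 0 in $\hat M$ at the time of the test, or
- a leg is about to play a pair $z$ more than $\mathrm{cap}(z)$ times.

The attempt *succeeds* if the test is passed and the tour is not interrupted.

> **Input:** $\varepsilon\in(0,\frac1{10}]$.
>
> **For** periods $L=2,4,8,\dots$ **do**
>
> **Initialize the period:**
>
> 1. While some $z=(s,a)$ has $N(z)<L/R$, move to $s$ and play $a$.
> 2. Compute $\hat{\mathcal Y}$. Choose $\hat\mu$ to minimize $\langle\mu,\rho^*(\hat M)-\hat r\rangle$, up to an error $1/L$, over the flows $\mu$ of $\hat M$ with $|\mu|\le R$ and $\hat I(\mu)\ge1$. If there is none, set $\hat\mu:=0$. Let $n(z)$ count the plays of $z$ in the batches of this period, their moves included.
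>
> **For** epochs $i=1,\dots,m$ **do**
>
> 3. Set $\ell:=L+ib$, $\ t:=\lceil e^\ell\rceil$, $\ \tau:=\Lambda/\sqrt t$, $\ \delta:=e^{-\ell-\sqrt L}$.
> 4. Choose a flow $x$ of $\hat M$ with $|x|\le R^2b$ that minimizes $|n+x-i\bar b\hat\mu|_{\hat{\mathcal Y}}$, with $\hat{\mathcal Y}$ from Step 2. Run a batch with quotas $\lceil x(z)\rceil$.
> 5. Let $\mathcal M:=\{M':\Psi(M')\le\log\frac1\delta+SA\}$. Make an attempt with value $\sup_{M'\in\mathcal M}\rho^*(M')$.
> 6. If it does not succeed, run a fresh copy of UCRL2 with confidence parameter $\delta$ for $t$ steps. Then make attempts whose value is the average reward of this run, until one succeeds or $L$ have been made.

**Figure 1:** The ETT algorithm.

### 2.1 The gap and the bias

Our main tool is a bias vector under which *every* pair outside $\mathcal Z^*$ loses at least $g$. This includes the transient pairs that an optimal policy plays. For a vector $x$, define its *imbalance*

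$$\mathrm{imb}(x):=\sum_s\Big|\sum_ax(s,a)-\sum_zx(z)P_z(s)\Big|.$$

**Lemma 6.**

*(a) There is $h^*$ with $\mathrm{sp}(h^*)\le D$ such that $\Delta:=\rho^*-B_Mh^*$ vanishes on $\mathcal Z^*$ and lies in $[g,D+1]$ on $\mathcal Y$.*

*(b) (Pruning.) For each flow $\mu$ there is a flow $\mu'\le\mu$ that equals $\mu$ on $\mathcal Y$ and has $g|\mu'|\le\langle\mu',\Delta\rangle=\langle\mu,\Delta\rangle$.*

*(c) (Repair.) For each $x\ge0$ there is a flow $x'\ge x$ with $|x'-x|\le D\cdot\mathrm{imb}(x)$.*

*Proof.* Every flow satisfies $\langle\mu,B_Mh\rangle=\langle\mu,r\rangle$ for all $h$.

(a) Add $g$ to the rewards on $\mathcal Y$. No basic flow then earns more than $\rho^*$. So the optimality equation [18] gives $h^*$ with $B_Mh^*+g\mathbf 1_{\mathcal Y}\le\rho^*$. Optimal basic flows have $\langle\mu,\Delta\rangle=0$, hence $\Delta=0$ on $\mathcal Z^*$. In any step $h^*$ increases by at most 1 in expectation. Travelling from its minimizer to its maximizer shows $\mathrm{sp}(h^*)\le D$.

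(b) Decompose $\mu$ into basic flows and delete the optimal ones.

(c) Match the states with excess inflow to those with excess outflow, and add the expected counts of the fastest trips between them. Each unit of trips has mass at most $D$. ∎

We call $\sum_u\Delta(z_u)$ the *cost* of a set of steps. By telescoping, $\mathrm{Reg}(M,T)$ differs by at most $D$ from the expected cost of the first $T$ steps. We may therefore assume $\mathcal Y\ne\emptyset$.

## 3 Analysis of ETT

### 3.1 Basic properties

Let $d(M_z,M'_z)$ be the larger of the total variation distances of the reward and of the transition distributions. We repeatedly use Pinsker's inequality $2d^2\le\mathrm{KL}$ and

$$|B_Mh(z)-B_{M'}h(z)|\le(\mathrm{sp}(h)+1)\,d(M_z,M'_z).\tag{4}$$

On nonnegative vectors, $I$ and $\hat I$ are monotone, homogeneous and superadditive.

**Lemma 7.** *Let $\rho^*<1$ and $\lambda:=\gamma/(3(D+1))$. Then $I(\mu)\le2\mu(z)\log(1/\lambda)$ for all $\mu\ge0$ and $z\in\mathcal Y$. Moreover, $\Theta^{-c}\le K\le\Theta^c$.*

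*Proof.* Let $z=(s,a)\in\mathcal Y$. Replace $r(z)$ by $\lambda r(z)+1-\lambda$, and $P_z$ by $\lambda P_z+(1-\lambda)\mathbf 1_s$. The divergence is at most $2\log(1/\lambda)$. Mass $1/\lambda$ on $z$, together with one fastest trip from the distribution $P_z$ back to $s$, is a flow of the new model. Its reward exceeds $\rho^*$ times its mass by at least $\frac{1-\lambda}\lambda\gamma-1-D>0$. So the new model is confusing. This proves the first claim and $K\ge g/(2\log(1/\lambda))$.

A confusing $M'$ has $B_{M'}h^*(z)>\rho^*$ for some $z\in\mathcal Y$. By (4), its divergence at $z$ is at least $2g^2/(D+1)^2$. Repairing the constant vector $(D+1)^2/(2g^2)$ gives $K\le\Theta^c$. ∎

**Lemma 8.** *The probability that $\Psi(M)$ ever exceeds $y$ is at most $2^{SA}e^{-y}$.*

The proof is in Appendix A. If $\Psi(M')\le\log\frac1\delta+SA$, then $d(\hat M_z,M'_z)\le\omega(z)$ for all $z$. At most $(SAL)^ce^{2L}$ steps are made up to the end of period $L$, so

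$$\omega(z)\le\sqrt{cS^2AL/N^+(z)}.\tag{5}$$

We use two facts from [13] (Theorem 2, Section 4.3 and Appendix C) on a run of UCRL2 of length $t>1$ with confidence parameter $\delta$.

**(U1)** With probability at least $1-\delta$, its average reward is at least $\rho^*-34DS\sqrt{A\log(t/\delta)/t}$.

**(U2)** It has $O(SA\log t)$ episodes. In an episode each pair is played at most $\mathrm{cap}(z)$ times, where $\mathrm{cap}(z)$ is the larger of 1 and its previous count in the run. Suppose the confidence region of the episode contains $M$. Then the function $h$ computed at its start has $\mathrm{sp}(h)\le D$, and the pairs of its policy satisfy

$$B_Mh(z)\ge\rho^*-cD\sqrt{S\log(2SAt/\delta)/\mathrm{cap}(z)}.$$

With probability at least $1-\delta$, all these regions contain $M$.

### 3.2 Bounding the cost of an arbitrary period

A *stretch* is a leg, or an episode of the UCRL2 run in Step 6. A period has at most $(SAL)^c$ stretches and at most $(SAL)^c$ other steps. Stretches can be exponentially long in $L$, but they are never expensive.

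**Lemma 9.** *Suppose that $\beta\ge1$, $h$ and the caps are fixed when a stretch starts, that $\mathrm{sp}(h)\le\beta$, and that every pair the stretch may play satisfies $B_Mh(z)\ge\rho^*-\beta\,\mathrm{cap}(z)^{-1/4}$. Then its conditional expected cost is at most $(DSA\beta/g)^c$.*

*Proof.* The vector $\nu$ of expected counts satisfies $\nu\le\mathrm{cap}$ and $\mathrm{imb}(\nu)\le2$. Repair and prune it to get a flow $\mu$. Then $\langle\nu,\Delta\rangle\le\langle\mu,\Delta\rangle$, and $\mu':=\min\{\mu,\nu\}$ has $|\mu-\mu'|\le2D$. Hence

$$g|\mu|\le\langle\mu,\Delta\rangle=\langle\mu,\rho^*-B_Mh\rangle\le\beta\sum_z\mu'(z)^{3/4}+2D(\beta+1)\le\beta SA|\mu|^{3/4}+4D\beta.$$

So $|\mu|\le(2\beta SA/g)^4+8D\beta/g$, and the cost is at most $(D+1)|\mu|$. ∎

Call an episode *valid* if its confidence region contains $M$. Call a leg *valid* if, at its test, $\Psi(M)\le\log\frac1\delta+SA$ and $U$ is at least the bound in (U1). In Step 5 the first condition implies $U\ge\rho^*$. Thus an epoch contains an invalid stretch with probability at most $3\delta$. By (3) and (4), a valid leg satisfies

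$$\rho^*-B_Mh(z)\le\tau+34DS\sqrt{A\log(t/\delta)/t}+2(H+1)\,\omega(z)\quad\text{on }\hat{\mathcal Z}.\tag{6}$$

We have $\tau\le ct^{-1/4}$ and $\mathrm{cap}(z)\le\min\{t,N^+(z)^2\}$. By (5), (6) and (U2), Lemma 9 applies to every valid stretch with $\beta=(DSAL)^c$.

A leg with $\hat{\mathcal Z}\subseteq\mathcal Z^*$ has no cost. Call all other stretches *wasteful*, and let $W$ be the event that the period contains one. Whether a stretch is valid or wasteful is determined when it starts. Since $\delta t\le2e^{-\sqrt L}$, we obtain

$$\mathbb E[\text{cost of the stretches of period }L]\le(\Theta L)^c\big(\mathbb P\{W\}+e^{-\sqrt L}\big).\tag{7}$$

### 3.3 Regular periods

Assume $\rho^*<1$. We write $X\lesssim X'$, or $X=\tilde O(X')$, if $X\le(\Theta\log L)^cX'$. In Sections 3.3–3.7 we assume $L\ge(\Theta/\varepsilon)^{c_0/\varepsilon}$ for a sufficiently large absolute constant $c_0$. Each of the finitely many hidden factors is then at most $L^{\varepsilon/20}$. Put

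$$\eta:=R/\sqrt L,\qquad\sigma:=\eta RL=L^{1/2+\varepsilon/2}.$$

Period $L$ is *regular* if the following hold.

- **(R1)** $\Psi(M)\le L$ at all times.
- **(R2)** $d(\hat M_z,M_z)\le\eta$ whenever $N(z)\ge L/R$.
- **(R3)** No move of the period fails.
- **(R4)** For all $s$ and $k$, the sum of $\mathbf 1\{s_{u+1}=s\}-P_{z_u}(s)$ over the first $k$ steps that the period spends in batches is at most $\sqrt{kR}$ in absolute value. The same holds for the first $k$ quota steps of each batch.
- **(R5)** Each run in Step 6 has average reward at most $\rho^*+\tau$.
- **(R6)** Suppose a completed leg randomizes, in each of its states, over exactly the actions of $\mathcal Z^*$. Then it has made every possible transition $(z,s')$ of its component of $\mathcal Z^*$ at least $te^{-\sqrt L}$ times.

**Lemma 10.** *Period $L$ is regular with probability at least $1-\exp(-L^{\varepsilon/5})$.*

The proof is in Appendix B. After Step 1 of a regular period, all pairs satisfy $d(\hat M_z,M_z)\le\eta$. This has two consequences.

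First, an optimal hitting time function of $M$ still decreases by at least $1-D\eta\ge\frac12$ per step in $\hat M$. So $\hat M$ has diameter at most $2D$. A flow $\mu$ of one of the two models has imbalance at most $2\eta|\mu|$ in the other. By repair, it can be *converted* into a flow of the other model by adding mass at most $4D\eta|\mu|$.

Second, let $\xi:=\max_{z\in\mathcal Z^*}d(\hat M_z,M_z)$. Then $B_{\hat M}h^*$ is below $\rho^*$ on $\mathcal Y$ and within $(D+1)\xi$ of $\rho^*$ on $\mathcal Z^*$. Since $\mathcal Z^*$ is closed in $\hat M$,

$$|\rho^*(\hat M)-\rho^*|\le(D+1)\xi\le(D+1)\eta.\tag{8}$$

### 3.4 Finding the optimal pairs

The set $\mathcal Z^*$ depends on transitions that may be far too rare to be seen in Step 1. Nevertheless, the gap prevents any wrong pair from entering $\hat{\mathcal Z}$.

**Lemma 11.** *After Step 1 of a regular period, $\hat{\mathcal Z}$ is the union of the supports of all flows of $\hat M$ that are supported in $\mathcal Z^*$.*

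*Proof.* This union is the support of a flow. By (4) and (8) it satisfies (2) with $h^*$. It remains to show that every support satisfying (2) lies in $\mathcal Z^*$.

Each pair of such a support lies in a recurrent class $\mathcal C$, contained in the support, of a deterministic policy $\pi$ in $\hat M$. Outside the states of $\mathcal C$, let $\pi$ minimize the expected time $f\le D$ to reach them in $M$. All transitions of $\hat M$ are possible in $M$. So in $M$ the policy $\pi$ has a single recurrent class, and this class contains $\mathcal C$.

Let $h':=h-\min h$ on the states of $\mathcal C$, and $h':=-f$ elsewhere. Outside $\mathcal C$, the pairs of $\pi$ have $B_Mh'\ge1$. On $\mathcal C$ we have $B_{\hat M}h'=B_{\hat M}h$, because $\mathcal C$ is closed in $\hat M$. Hence, on $\mathcal C$,

$$B_Mh'\ge\rho^*(\hat M)-L^{-1/4}-(H+D+1)\eta>\rho^*-g.$$

The basic flow of $\pi$ thus earns more than $\rho^*-g$. It is therefore optimal, and $\mathcal C\subseteq\mathcal Z^*$. ∎

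**Lemma 12.** *Every epoch of a regular period ends with a successful attempt. Afterwards, all possible transitions of the pairs in $\mathcal Z^*$ have been observed, and $N(z)\ge te^{-\sqrt L}$ on $\mathcal Z^*$.*

*Proof.* By Lemma 11 and (R1), the test is passed with $h=h^*$ whenever $U\le\rho^*+\tau$. By (R5) this covers all attempts in Step 6. At most $S^2A$ tours are interrupted by a new transition. An interruption at the cap of $z$ requires $N(z)<t$, and it squares $N(z)$ or multiplies it by $\Lambda$. This happens $O(\log L+L/b)=O(\sqrt L)$ times per pair. So fewer than $L$ attempts in Step 6 fail.

Now take the successful attempt and any component of $\mathcal Z^*$. The transitions of this component observed before the test have a closed, strongly connected part. By Lemma 11 this part, with all actions of $\mathcal Z^*$ in its states, is a component of $\hat{\mathcal Z}$. Apply (R6) to its leg. ∎

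### 3.5 Estimating the information

A confusing model may have a huge diameter and arbitrarily small probabilities, so $I$ is not obviously stable under perturbations. The next lemma replaces such a model by a well behaved one.

**Lemma 13.** *Suppose $d(\hat M_z,M_z)\le\eta$ for all $z$. Let $M'$ satisfy $d(M_z,M'_z)\le\zeta$ on $\mathcal Z^*$ and $\rho^*(M')>\rho^*+(D+1)\zeta$. Then there is a confusing model $Q$ with the following properties.*

*(a) For $z\in\mathcal Y$, both $\mathrm{KL}(M_z\|Q_z)$ and $\mathrm{KL}(\hat M_z\|Q_z)$ are at most*

$$\min\{\mathrm{KL}(M_z\|M'_z),\ \mathrm{KL}(\hat M_z\|M'_z)\}+\tilde O(\eta).$$

*(b) If $Q'$ equals $Q$ on $\mathcal Y$ and $d(Q'_z,M_z)\le\xi\le p/2$ on $\mathcal Z^*$, then*

$$\rho^*(Q')\ge\rho^*+\eta(p/2)^S/S-(D+1)\xi.$$

*Proof.* Consider the MDP that offers each action in two versions, that of $M$ and that of $M'$. Its diameter is at most $D$, and its optimal average reward $\rho^+$ is at least $\rho^*(M')$. Its optimality equation gives a function $h$ with $\mathrm{sp}(h)\le D$, a policy $\pi$, and a version of each pair of $\pi$ for which $Bh=\rho^+$. By (4), the pairs of $\pi$ in $\mathcal Z^*$ have $B_Mh>\rho^*$.

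For $z\in\mathcal Y$, let $M^\circ_z$ be the selected version if $z$ belongs to $\pi$, and $M_z$ otherwise. Put $\eta':=\eta(D+2)/\gamma$. Define the two distributions of $Q_z$ as mixtures of

- $M^\circ_z$, with weight $1-\eta-\eta'$,
- the uniform distributions, with weight $\eta$, and
- reward 1 and staying in place, with weight $\eta'$.

On $\mathcal Z^*$ let $Q=M$. The pairs of $\pi$ in $\mathcal Y$ then satisfy $B_Qh-\rho^*\ge-\eta(D+1)+\eta'\gamma=\eta$.

The pairs of $\pi$ in $\mathcal Z^*$ contain no closed set, since it would carry a flow of $M$ earning more than $\rho^*$. So from any state, fewer than $S$ transitions of such pairs lead to a state in which $\pi$ plays a pair of $\mathcal Y$. In $Q'$ each of these transitions has probability at least $p/2$. Any stationary distribution of $\pi$ in $Q'$ therefore gives mass at least $(p/2)^S/S$ to $\mathcal Y$. Averaging $B_{Q'}h$ proves (b). The case $Q'=Q$ shows that $Q$ is confusing.

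For $z\in\mathcal Y$, all probabilities in $Q_z$ are at least $\eta/S$. Also $|v\log v-w\log w|\le\eta\log(1/\eta)$ for $v,w\in[0,1]$ with $|v-w|\le\eta$. So the two divergences to $Q_z$ differ by $\tilde O(\eta)$. Each of them exceeds the corresponding divergence to $M^\circ_z$ by at most $-2\log(1-\eta-\eta')\lesssim\eta$. This proves (a) for both choices of $M_z^\circ$. ∎

**Lemma 14.** *If periods $L/2$ and $L$ are regular, then $I(\hat\mu)\ge1-\tilde O(\eta R)$ and $\langle\hat\mu,\Delta\rangle\le K+\tilde O(\eta R)$.*

*Proof.* By Lemmas 11 and 12, (R1) and (5), in Step 2 we have $\hat{\mathcal Z}=\mathcal Z^*$ and $\xi\le e^{-L/5}$. We claim that

$$|I(\mu)-\hat I(\mu)|\lesssim\eta|\mu|\quad\text{for all }\mu\ge0.\tag{9}$$

By (8), every model in the definition of $\hat I$ satisfies the hypothesis of Lemma 13 with $\zeta=\xi$. Part (a) then bounds $I$ in terms of $\hat I$. Conversely, apply Lemma 13 with $\zeta=0$ to a confusing model, and let $Q'$ equal $\hat M$ on $\mathcal Z^*$. By (b) and (8), $\rho^*(Q')\ge\rho^*(\hat M)+e^{-L/10}$. So (a) bounds $\hat I$ in terms of $I$, and (9) follows.

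For a flow $\mu$ of $\hat M$, the objective in Step 2 equals $\langle\mu,\rho^*(\hat M)-B_{\hat M}h^*\rangle$. This is within $\tilde O(\eta|\mu|)$ of $\langle\mu,\Delta\rangle$.

Take a flow of $M$ with $I\ge1$ and cost at most $K+1/L$. After pruning, its mass is $\tilde O(1)$. Multiply it by $1+\tilde O(\eta)$ and convert it. By (9) the result is feasible in Step 2, and its objective value is at most $K+\tilde O(\eta)$. Both claims now follow from $|\hat\mu|\le R$. ∎

### 3.6 Following the estimated flow

A flow may consist of several classes and may mix slowly, so running its stationary policy would not produce the right counts. Quotas do, at the price of some moves. Step 4 deducts these moves from later quotas, so that their cost does not accumulate.

**Lemma 15.** *If periods $L/2$ and $L$ are regular, then after the batch of epoch $i$ we have $|n-i\bar b\hat\mu|_{\mathcal Y}\lesssim\sigma$. Consequently*

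$$I(n)\ge i\bar b-\tilde O(\sigma)\qquad\text{and}\qquad\langle n,\Delta\rangle\le Ki\bar b+\tilde O(\sigma).$$

*Proof.* By Lemmas 7 and 14, $1/\hat\mu(z)\lesssim1$ on $\mathcal Y$. So the first claim gives $n\ge(i\bar b-\tilde O(\sigma))\hat\mu$ on $\mathcal Y$, and the consequences follow from Lemma 14.

We prove the first claim by induction on $i$. We assume only that the error after batch $i-1$ is at most $R\sigma$, and that each earlier batch took at most $2R^2b$ steps.

*Choice of $x$.* Let $n$ be the counts before batch $i$. By (R4),

$$\mathrm{imb}(n)\le2m+S\sqrt{2R^3L}\lesssim\sigma.$$

Repair $n$, and convert $i\bar b\hat\mu$ into a flow of $M$. Each changes by $\tilde O(\sigma)$. Let $y$ be the second flow minus the first, so that $\mathrm{imb}(y)=0$. By the induction hypothesis, $|y-\bar b\hat\mu|_{\mathcal Y}\le2R\sigma$. Since $R\sigma=L^{1/2+3\varepsilon/4}$ and $\bar b\ge\frac12L^{1/2+\varepsilon}$, it follows that $y\ge0$ on $\mathcal Y$ and $|y|_{\mathcal Y}\lesssim Rb$.

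Add to $y$ a large multiple of a flow with support $\mathcal Z^*$. The sum is nonnegative, hence a flow. Pruning gives a flow of mass $\tilde O(Rb)$ that equals $y$ on $\mathcal Y$. Converting it adds mass $\tilde O(\eta Rb)$ and gives a candidate for Step 4 with objective value $\tilde O(\sigma)$. So the chosen $x$ also has objective value $\tilde O(\sigma)$.

*Number of moves.* For a set $E$ of states, let $q(E)$ be its total quota and $\mathrm{in}(E)$ the number of quota steps of the whole batch that lead into $E$. By (R4),

$$X:=\max_E\,\big(\mathrm{in}(E)-q(E)\big)\le\mathrm{imb}(q)+S\sqrt{|q|R}\lesssim L^{1/4+\varepsilon}.$$

The moves cut the quota steps into trails. Each trail ends with a step into a state that has no quota left.

Consider a moment at which $E$ has just become the set of states without quota. So far there have been $q(E)$ departures from $E$, and every finished trail has ended in $E$. Each of these events was preceded by a quota step into $E$ or by the start of a trail. At most one trail is unfinished. So at least $q(E)-1$ quota steps have already led into $E$, and at most $X+1$ remain. Thus at most $X+1$ trails end while $E$ stays the same. As $E$ only grows, there are at most $S(X+1)$ trails.

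The moves therefore take $\tilde O(L^{1/4+2\varepsilon})$ steps, which is less than $\sqrt L$. Rounding adds at most $SA$ steps. Hence the error after batch $i$ is $\tilde O(\sigma)$, with a factor that does not depend on $i$. In particular it is at most $R\sigma$, and the batch takes at most $2R^2b$ steps. ∎

### 3.7 Passing the test

Let $G_L$ be the event that all periods $L'\in[\sqrt L/2,\,L]$ are regular. Increasing $c_0$, we may apply the preceding lemmas to all of them. In particular $\mathbb P\{G_L\}\ge1-\exp(-L^{\varepsilon/12})$.

**Lemma 16.** *On $G_L$, Step 1 of period $L$ takes no time, and every attempt in Step 5 of this period succeeds.*

*Proof.* Apply Lemmas 7 and 15 to period $L/2$. They give $L\lesssim N(z)$ on $\mathcal Y$, so $N(z)\ge L/R$ there. Lemma 12 gives the same on $\mathcal Z^*$. This proves the first claim.

Consider Step 5 of an epoch. By Lemma 12 for the preceding epoch, all transitions of $\mathcal Z^*$ are known, and $N(z)\ge e^{\ell-b-\sqrt L}\ge t/\Lambda$ on $\mathcal Z^*$. Thus $\hat{\mathcal Z}=\mathcal Z^*$, all its caps equal $t$, and the tour cannot be interrupted. It remains to show $U\le\rho^*+\tau$.

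Suppose that some $M'\in\mathcal M$ has $\rho^*(M')>\rho^*+\tau$. On $\mathcal Z^*$ we have $d(M_z,M'_z)\le2\omega(z)\lesssim\sqrt{L\Lambda/t}$, which is less than $\tau/(D+1)$. So Lemma 13 applies to $M'$.

Let $v\le N$ be the sum of the counts $n$ of all periods $L'\ge\sqrt L$, including the current one. Then $|v|_{\mathcal Y}\lesssim RL$. The increments $b$ of their epochs so far add up to at least $\ell-2\sqrt L$. In period $L/2$ alone, using $\bar b$ instead of $b$ adds $(L/2)^{1/2+\varepsilon}$. Lemma 15 and superadditivity give

$$I(v)\ge\ell-2\sqrt L+\tfrac12L^{1/2+\varepsilon}-\tilde O(\sigma).$$

For a fixed divergence, each term of $\Psi$ is nondecreasing in $N(z)$, because $\log(N+1)/N$ decreases. Together with Lemma 13(a) this yields

$$\Psi(M')\ge\sum_{z\in\mathcal Y}v(z)\mathrm{KL}(\hat M_z\|M'_z)-\tilde O(1)\ge I(v)-\tilde O(\eta RL)>\ell+\sqrt L+SA.$$

This contradicts $M'\in\mathcal M$. ∎

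### 3.8 Putting things together: Proofs of Theorems 1 and 2

Every epoch lasts at least $e^\ell$ steps. So, apart from the very first, an epoch that starts by time $T$ has $L\le\ell-b\le\log T$. Costs are nonnegative, and it suffices to bound the full cost of this deterministic set of epochs, together with Step 1 of their periods.

*Proof of Theorem 1.* By Section 3.2, any period has expected cost at most $(\Theta L)^c$. The periods with $L<(\Theta/\varepsilon)^{c_0/\varepsilon}$ thus contribute at most $(\Theta/\varepsilon)^{c/\varepsilon}$.

Consider the first $i$ epochs of a later period. On $G_L$ no stretch is wasteful, and only the batches and the moves of the tours have a cost. By Lemma 15 and $K\ge\Theta^{-c}$, this cost is at most

$$Ki\bar b+\tilde O(\sigma)+(D+1)mSH\le K\big(ib+2L^{1/2+\varepsilon}\big).$$

By (7), all stretches, together with the other steps made outside $G_L$, add at most $(\Theta L)^c\exp(-L^{\varepsilon/12})\le1/L$ in expectation.

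The terms $ib$ of all periods add up to at most $\log T+(\log T)^{1/2+\varepsilon}$. The terms $2L^{1/2+\varepsilon}$ add up to at most $7(\log T)^{1/2+\varepsilon}$. ∎

*Proof of Theorem 2.* Let $\nu$ be the expected counts of a valid leg. Its expected cost is at most $\langle\nu,\rho^*-B_Mh\rangle+H+D$. Since $\nu\le\Lambda N^+$ and $|\nu|\le t$, we have $\sum_z\nu(z)/\sqrt{N^+(z)}\le\sqrt{\Lambda SAt}$. By (5) and (6), the expected cost is at most $(DSAL)^c\Lambda\sqrt t$. By (U1) the same bound holds for a run in Step 6. Invalid legs and all other steps contribute at most $(DSAL)^c$ per period. Now sum, using $t\le2Te^b$ and $b\le(\log T)^{1/2+\varepsilon}$. ∎

## 4 Proofs of the Lower Bounds

### 4.1 The second order term: Proof of Theorem 3

Arrange $S$ states in a ring. Action *stay* is a self-loop with mean reward $\frac12$. Action *go* leads to the next state and has mean reward $\frac14$. A flow puts equal mass on all *go* pairs. So $K=S/(4\kappa)$, where $\kappa$ is the infimum of $\sum_z\mathrm{KL}(M_z\|M'_z)$ over confusing models. By Lemma 7, $0<\kappa\le2\log(12S)$. Fix $S$ so large that $S\cdot\mathrm{kl}(\frac14,\frac12)>2\log(12S)$, where $\mathrm{kl}$ is the Bernoulli divergence.

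Let $M^1$ be a limit point of a minimizing sequence. Its total divergence is $\kappa$. Its *go* pairs form an irreducible chain with average reward at least $\frac12$, and their means lie in $(0,1)$. By the choice of $S$, these means are not all equal. Let $M^2$ be $M^1$ rotated by one state.

In $M$, the *go* pairs are played in laps around the ring. Let $W^j_k$ be the log-likelihood ratio of $M$ against $M^j$ after $k$ laps. The pair $(W^1,W^2)$ is a random walk with bounded increments, and both coordinates have drift $\kappa$. The increments of $W^1-W^2$ have positive variance, because the reward means of $M^1$ and $M^2$ differ.

Let $\ell:=\log T$, $\ \ell':=\ell-C'\log\ell$ and $k_0:=\lceil2\ell/\kappa\rceil$. Let $J$ be the number of laps completed by time $T$. Let $E_j$ be the set of histories that are possible in $M$ and have $J\le k_0$ and $W^j_J<\ell'$.

Add $1/\ell$ to the *go* rewards of $M^j$. The resulting model has gap at least $1/\ell$ and $\Theta=O(\ell)$, and its *stay* pairs are not optimal. On $E_j$ they are played at least $T/2$ times. By the hypothesis, Lemma 6(a) and Markov's inequality, $E_j$ has probability $O(\ell^{2C+1}/T)$ in this model. On $E_j$, the likelihood ratio of $M$ against it is $O(e^{\ell'})$. For a suitable $C'$ we get $\mathbb P_M\{E_j\}\le1/\ell$.

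Let $\theta_j$ be the first $k$ with $W^j_k\ge\ell'$. Outside $E_1\cup E_2$ we have $J\ge\min\{k_0,\max\{\theta_1,\theta_2\}\}$. By Hoeffding's inequality, the truncation at $k_0$ changes the expectation by $O(1)$. By Wald's identity, $\mathbb E\theta_j\ge\ell'/\kappa$. Hence

$$\mathbb EJ\ge\mathbb E\max\{\theta_1,\theta_2\}-O(1)\ge\ell'/\kappa+\tfrac12\mathbb E|\theta_1-\theta_2|-O(1).$$

Let $\theta:=\min\{\theta_1,\theta_2\}$. Then $\theta/\ell\to1/\kappa$ in probability. By Anscombe's central limit theorem, $(W^1_\theta-W^2_\theta)/\sqrt\ell$ has a nondegenerate normal limit. As the increments are bounded, $\mathbb E|\theta_1-\theta_2|=\Omega(\sqrt\ell)$. Finally, $\mathrm{Reg}(M,T)\ge\frac S4\mathbb EJ$. ∎

### 4.2 The additive term: Proof of Theorem 4

The MDP $M_{u,p}$ is given by the following table.

| state | action | mean reward | probability of changing state |
|---|---|---|---|
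| 0 | stay | $(1+p)/2$ | $p$ |
| 0 | go | 0 | 1 |
| 1 | stay | $(1-u)/2$ | $u$ |
| 1 | go | 0 | 1 |

For $h=(0,-\frac12)$, the function $\frac12-B_Mh$ equals 1 at $(0,\text{go})$ and vanishes elsewhere. This gives $\rho^*=\frac12$ and $g=u/(1+u)$. For $p>0$ we have $\mathcal Y=\{(0,\text{go})\}$. A confusing model must raise the mean of this pair above $\frac12$, at divergence at least $\log2$. The flow with mass $1/\log 2$ on both *go* pairs shows $K\le1/\log2<\frac32$.

For $p=0$, however, $(1,\text{stay})$ lies in $\mathcal Y$. Raising its mean to $\frac12+u$ gives a confusing model at divergence at most $12u^2$. Every flow has $\mu(0,\text{go})\ge u\,\mu(1,\text{stay})$, so $K(M_{u,0})\ge1/(12u)$. By (1), $\mathrm{Reg}(M_{u,0},T)\ge\log(T)/(13u)$ for large $T$.

For $p=T^{-3}$, the laws of the first $T$ steps in $M_{u,p}$ and $M_{u,0}$ are at total variation distance at most $2T^{-2}$. So the two regrets differ by at most 1, and the claim follows. ∎

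### 4.3 The worst case: Proof of Theorem 5

In both states of $M_D$, action *stay* is a self-loop with mean reward $\frac12$. Action *go* has reward 0 and changes the state with probability $1/D$. A confusing model must raise the mean of a *go* pair above $\frac12$. As before, $K\le1/\log2$.

Let $\lambda:=\lceil160\varphi\rceil^2$, and let $n$ be a power of $\lambda$ with $\lambda n\le T$. We claim that with probability at least $\frac12$ the state changes between times $n+1$ and $\lambda n$. Otherwise, for one of the states, the event $E$ of being in it throughout this interval has probability above $\frac14$.

Raise the *stay* reward of the other state by $1/(10\sqrt n)$. The event $E$ depends on at most $n$ rewards of this pair. By Pinsker's inequality it has probability at least $\frac18$ in the new model. The regret in this model at time $\lambda n$ is then at least $(\lambda-1)\sqrt n/80>\varphi\sqrt{\lambda n}$, a contradiction.

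So the expected number of state changes in $M_D$ is at least $\frac12\lfloor\log_\lambda T\rfloor$. The expected number of plays of *go* is $D$ times the expected number of changes, and each play adds $\frac12$ to the regret. ∎

## 5 Outlook

We have not tried to reduce the degree of the polynomial in Theorem 1, and it is large. Steps 2 and 5 of ETT involve nonconvex optimization, and we do not know an efficient implementation. It is also open whether Theorem 1 holds with $\varepsilon=0$, and whether the dependence on $1-\rho^*$ can be removed. Between Theorems 2 and 5 there remains the question of the exact price that instance optimality has in the worst case.

## A Proof of Lemma 8

We use the standard method of mixtures. Consider a sequence of $n$ symbols from an alphabet of size $k$. Under the uniform mixture of all i.i.d. laws, its probability is at least $(n+1)^{-(k-1)}$ times its maximum likelihood.

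Apply this to the rewards and to the next states observed at $z$. Let $F_z$ be the ratio of their mixture likelihood to their true likelihood. Then

$$\log F_z\ge N(z)\mathrm{KL}(\hat M_z\|M_z)-S\log(N(z)+1).$$

For any fixed set of pairs, the product of the $F_z$ is a nonnegative supermartingale with initial value 1. It ever exceeds $e^y$ with probability at most $e^{-y}$ [8]. A union bound over the $2^{SA}$ sets proves the lemma. ∎

## B Proof of Lemma 10

(R1) fails with probability at most $2^{SA}e^{-L}$, by Lemma 8.

After $n$ samples of a pair, Hoeffding's inequality gives $\mathbb P\{d>\eta\}\le2^{S+1}e^{-2n\eta^2}$. Summing over $n\ge L/R$ and over all pairs, (R2) fails with probability at most $SA\,2^{S+1}Le^{-2R}$.

With the rewards used in a move, the optimal average reward is at least $1/(D+1)$. A failed move has average reward 0, while the error term in (U1) is $\tilde O(R/\sqrt H)=\tilde O(1/R)$. So each move fails with probability at most $e^{-R^2}$. There are at most $(SAL)^c$ moves, which covers (R3).

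(R4) consists of at most $(SAL)^c$ inequalities. By the Azuma-Hoeffding inequality, each fails with probability at most $2e^{-R/2}$.

By Lemma 6(a), the total reward of $t$ steps is at most $t\rho^*+D$ plus a martingale with increments bounded by $D+1$. Since $\tau t=\Lambda\sqrt t$, each run violates (R5) with probability at most $e^{-L}$.

A leg as in (R6) is an initial segment of an irreducible Markov chain on a component of $\mathcal Z^*$. From any state, this chain makes a given possible transition within $S$ steps with probability at least $(p/A)^S\ge4Se^{-\sqrt L}$. By Chernoff's bound for $\lfloor t/S\rfloor$ blocks, the transition occurs fewer than $te^{-\sqrt L}$ times with probability at most $e^{-L}$.

Since $R=L^{\varepsilon/4}$, a union bound completes the proof. ∎

## C Proof of (1)

Let $M'$ be confusing. It has finite diameter, and we let $h'$ and $\Delta'$ be given by Lemma 6(a) for $M'$. Let $E$ be the event that $\mathcal Y$ is played at most $\sqrt T$ times. Consistency and Markov's inequality give $\mathbb P_M\{E\}\to1$.

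For $z=(s,a)\in\mathcal Z^*$ we have

$$\Delta'(z)=\rho^*(M')-\rho^*+P_z(h^*-h')-(h^*-h')(s).$$

By the Azuma-Hoeffding inequality, the cost in $M'$ on the event $E$ is at least $(\rho^*(M')-\rho^*)T/2$, except with probability $e^{-\Omega(T)}$. Hence $\mathbb P_{M'}\{E\}\le T^{-1+o(1)}$. Let $\nu_T$ be the expected counts in $M$. The chain rule and the data processing inequality give

$$\sum_{z\in\mathcal Y}\nu_T(z)\,\mathrm{KL}(M_z\|M'_z)\ge(1-o(1))\log T.$$

Suppose the lower limit in (1) is finite, and take a sequence of times that attains it. Repair and prune $\nu_T$, and divide by $\log T$. The resulting flows are bounded. Any limit point $\mu$ has $I(\mu)\ge1$, and $\langle\mu,\Delta\rangle$ equals the lower limit. ∎
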